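# WEIGHTED MONTE CARLO ESTIMATION WITH OVERLAPPING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition-weighted sample mean lowers the variance of a Monte Carlo average by using the share of the expectation that falls in each of $k$ disjoint sets. We ask what $k$ shares are worth when the sets may overlap. The sample is i.i.d., the integrand $h$ is positive with finite variance, and the shares are known exactly. If $\log h$ has a unimodal density, the best efficiency is, up to a factor $1-1/k$, the probability that $\log h$ falls in its most probable interval of length $\frac12k\log k+O(k)$. For partitions, and for nonnegative coefficients, the corresponding length is at most $3k$. In a local asymptotic minimax sense, no procedure using $k$ shares, even adaptively chosen ones, beats the best weighted mean with $k+1$ sets. We also determine how many sets give relative variance $v/n$, for $v\le1$. The answer is sharp to second order when only the range of $\log h$ is known and that range is long. It is sharp up to absolute constants when $\log h$ has a log-concave density bounded by one.

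*Key words and phrases:* Bayesian computation, importance sampling, normalizing constant, signed weights, subset sums.

## 1. Introduction

Many quantities in Bayesian analysis are posterior expectations

$$\mu=\int_\Omega h(\theta)\,\pi(d\theta) \tag{1.1}$$

of a positive function $h$. Bayes factors are the leading case. There $h$ can vary over many orders of magnitude, and the sample mean then needs a very large sample; see Chatterjee and Diaconis (2018) and Block and Shetty (2026). One remedy, which goes back to Trotter and Tukey (1956), is to weight the draws.

Chen and Shao (2002) divided $\Omega$ into $k$ cells and gave one weight to each cell. Their weighted mean can be normalized to be unbiased when the *share*

$$p(A)=\frac1\mu\int_Ah(\theta)\,\pi(d\theta) \tag{1.2}$$

of each cell is known. For a ratio of normalizing constants, $p(A)$ is the probability of $A$ under the other posterior. They found the optimal weights and suggested level sets of $h$ as cells. Wang *et al.* (2018) used partition weights for marginal likelihoods, and Portier and Segers (2019) analyzed growing families of control variates, including cell indicators. Choosing cells is a quantization problem, with the familiar rate $k^{-2}$ (Graf and Luschgy (2000)).

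Unbiasedness, however, does not require disjoint sets. Chen and Shao (2002, Remark 3.2) mention a method of Peng that uses overlapping subsets of the *sample*, but their own subsets of $\Omega$ form a partition. This suggests a question that we have not seen addressed. If the shares of any $k$ sets could be supplied, which sets should be requested, and how small would the variance be?

We show that a partition is far from the best request. A good weight makes weight times $h$ nearly constant. A partition can do this over a range of $\log h$ whose length is at most a constant times $k$. Overlapping sets can do it over a range of length $\frac12k\log k+O(k)$, and no longer. Negative coefficients are necessary for this gain. We also find how the attainable range shrinks as more accuracy is demanded.

The problem reduces to approximation in relative error by the subset sums of $k$ real numbers. Codebooks of sums are a standard device in quantization (Barnes and Frost (1993)), but the closest results are combinatorial. Moulton (2001) observed that negative numbers help in representing geometric progressions as subset sums. By a bound of Goemans and a construction of Goldmann based on Håstad (1994), the longest possible sequence of positive subset sums, each at least twice the last, has length $\frac12k\log_2k+O(k\log\log k)$; see Goemans *et al.* (2017). Such a sequence does not approximate the numbers between its terms to a prescribed accuracy. Our results supply that accuracy, and also reduce the error term to $O(k)$. The construction adapts the coin-weighing matrices of Lindström (1965, 1971). One lower bound adapts the information-theoretic argument of Erdős and Rényi (1963) and Chang and Weldon (1979).

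Section 2 determines the efficiency attainable with $k$ sets. Section 3 turns to ratios of normalizing constants and finds the number of sets needed for a given variance. Two examples follow in Section 4, and Section 5 discusses the limits of the results.

## 2. The set-weighted estimation

Let $\theta_1,\ldots,\theta_n$ be i.i.d. from $\pi$, and assume throughout that $h>0$ and $Eh^2<\infty$. For measurable sets $A_1,\ldots,A_k$ and $a\in\mathbb R^k$, put

$$w(\theta)=\sum_{l=1}^ka_l1\{\theta\in A_l\},\qquad \hat E_w(h)=\frac{n^{-1}\sum_{i=1}^nw(\theta_i)h(\theta_i)}{\sum_{l=1}^ka_lp(A_l)}. \tag{2.1}$$

The denominator equals $E(wh)/\mu$. When it is not zero, $\hat E_w(h)$ is unbiased, and

$$V(w):=\frac{n\,\mathrm{Var}(\hat E_w(h))}{\mu^2}=\frac1{\eta(w)}-1,\qquad\text{where}\quad \eta(w)=\frac{[E(wh)]^2}{E(w^2h^2)}. \tag{2.2}$$

We call $\eta(w)$ the *efficiency*, and set it to zero if $E(wh)=0$. Let $\eta_k$ be its supremum over all choices of $k$ sets and coefficients, and let $V_k=1/\eta_k-1$.

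Write $Z=-\log h(\theta)$, so that the ideal weight is $e^Z$. Define the subset sums and the signed sums of $a$ by

$$S(a)=\{a'u:u\in\{0,1\}^k\},\qquad S^\pm(a)=\{a'u:u\in\{-1,0,1\}^k\}.$$

For a finite set $S$ containing $0$, let

$$\Delta_S(z)=\min_{s\in S}|1-se^{-z}|\in[0,1]$$

be the relative error with which $S$ approximates $e^z$.

PROPOSITION 2.1. *For every $k$,*

$$1-\eta_k=\inf_{a\in\mathbb R^k}E\Delta_{S(a)}^2(Z). \tag{2.3}$$

PROOF. We have $1-\eta(w)=\min_cE(1-cwh)^2$, and $cw$ takes its values in $S(ca)$. This gives one inequality. Conversely, given $a$, let $u(\theta)$ be the first vector in $\{0,1\}^k$ that minimizes $|1-a'u\,h(\theta)|$, and take

$$A_l=\{\theta:u_l(\theta)=1\}. \tag{2.4}$$

Then $|1-wh|=\Delta_{S(a)}(Z)$. □

Write $|G|$ for the Lebesgue measure of $G\subset\mathbb R$. When $Z$ has a density, let

$$Q(x)=\sup\{P(Z\in G):|G|\le x\},$$

with $Q(x)=0$ for $x\le0$. For a unimodal density the supremum is attained by an interval.

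Call $\log(\beta/\alpha)$ the *log-length* of an interval $[\alpha,\beta]\subset(0,\infty)$. If the positive elements of $S$ lie in $J$ intervals of total log-length $L$, then

$$1-E\Delta_S^2(Z)\le Q(L+2J). \tag{2.5}$$

Indeed, each interval contributes to $\int(1-\Delta_S^2)\,dz$ at most its log-length plus $\int_0^2(2y-y^2)\,dy/y=2$. Since $0\le1-\Delta_S^2\le1$, the Neyman–Pearson lemma gives (2.5).

*Remark* 2.1. For a partition, $w$ takes at most $k$ values, so $\eta(w)\le Q(2k)$. Overlapping sets with nonnegative coefficients obey a similar bound. Order the nonzero coefficients increasingly and let $\sigma_j=a_1+\cdots+a_j$. A subset sum in $(\sigma_{j-1},\sigma_j]$ contains a term at least $a_j$, and hence lies in $[\sigma_j/2,\sigma_j]$. Thus $\eta(w)\le Q((2+\log2)k)\le Q(3k)$.

*Remark* 2.2. Suppose that the density of $Z$ is at most $f^*$ and that $w$ has at most $J$ nonzero values. Put $x=1/(2Jf^*)$. If $S$ has at most $J$ positive elements, then $P(\Delta_S(Z)\le t)\le x^{-1}\operatorname{artanh}t$. Therefore

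$$\eta(w)\le\int_0^1\min(1,x^{-1}\operatorname{artanh}t)\,2t\,dt=\frac{\tanh x}x,$$

and so

$$V(w)\ge x\coth x-1\ge\tfrac14\min(x,1)^2. \tag{2.6}$$

This applies with $J=k$ to partitions, and with $J=2^k$ in general.

By Remark 2.1, a range of $Z$ much longer than $k$ can be handled only through cancellation. The next lemma arranges the cancellation so that subset sums behave like floating-point numbers with $M$ significant digits.

LEMMA 2.1. *Let $k=MN$, where $M$ and $N$ are positive integers. For every interval $I$ of length at most $\frac k2\log N-3k$, there is $a\in\mathbb R^k$ such that $\Delta_{S(a)}\le N^{-(M-1)/8}$ on $I$.*

PROOF. Let $2^{\nu-1}\le N<2^\nu$. Identify each of $1,\ldots,N$ with the set of places of the ones in its binary expansion. This gives a family of $N$ nonempty subsets of $\{0,\ldots,\nu-1\}$, closed under taking nonempty subsets. List them as $U_1,\ldots,U_N$ in order of nondecreasing size.

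Identify the *position* $i=(j-1)M+c$ with the pair $(U_j,c)$, where $1\le c\le M$. Give it the radix and place value

$$\beta_i=2^{\#U_j-1}+1,\qquad T_i=\beta_1\cdots\beta_{i-1},$$

with $T_i=1$ for $i\le1$ and $T_{k+1}=\beta_1\cdots\beta_k$. Index the coordinates of $u\in\mathbb R^k$ by the same pairs, and define $a$ through

$$a'u=\sum_{i=1}^kT_iF_i(u),\qquad F_{(U,c)}(u)=\sum_{\emptyset\ne W\subseteq U}(-1)^{\#W-1}u(W,c). \tag{2.7}$$

We first produce one digit. Fix $i=(U,c)$ and an integer $0\le y<\beta_i$. The set $U$ has $\beta_i-1$ subsets of odd size. Let $\mathcal G$ consist of $y$ of them, and put

$$u(W,c)=1\{W\cap U\in\mathcal G\},\qquad u(W,c')=0\quad(c'\ne c).$$

Then $F_{(U',c')}(u)=0$ for $c'\ne c$. If $U'$ has an element outside $U$, adding or deleting that element pairs off the terms of $F_{(U',c)}(u)$, which therefore vanishes. The omitted term $W=\emptyset$ is harmless because $\emptyset\notin\mathcal G$. If $U'\subseteq U$, then $F_{(U',c)}(u)$ counts the members of $\mathcal G$ contained in $U'$.

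Consequently $F_i(u)=y$, and $0\le F_j(u)<\beta_j$ for all $j$. Any other nonzero $F_j(u)$ has $j\le i-M$ and $j\equiv i\pmod M$.

Now let $T_i\le x<T_{i+1}$, where $1\le i\le k$, and expand $\lfloor x\rfloor=\sum_jy_jT_j$ with $0\le y_j<\beta_j$. Produce the digit $y_j$ at each position $j$ with $i-M<j\le i$. These positions have distinct values of $c$, so the resulting vectors add up to some $u\in\{0,1\}^k$. The numbers $F_j(u)$ are legal digits, and they equal $y_j$ for all $j>i-M$. Hence

$$|a'u-x|<T_{i-M+1}. \tag{2.8}$$

It remains to estimate the place values. At least $(N+1-2^j)/2$ of the integers $0,\ldots,N$ have a one in place $j$. Summing over $j<\nu$ gives $\sum_l\#U_l\ge N(\nu-2)/2$, and therefore

$$\log T_{k+1}\ge\frac k2\log\frac N{16}. \tag{2.9}$$

Call the position $(U,c)$ *small* if $\#U<\nu/4$. The small positions come first. By Chebyshev's inequality there are at most $4M2^\nu/\nu\le8k/\nu$ of them. Each has radix at most $2^{\nu/4}$, so the product of their radices is at most $4^k$. Every other position has radix at least $2^{\#U/2}\ge N^{1/8}$.

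Put $t=N^{-(M-1)/8}$. If $i-M+1$ is nonpositive or small, the right side of (2.8) is at most $4^k$. Otherwise it is at most $tT_i\le tx$. The relative error is thus at most $t$ on $[4^k/t,T_{k+1})$. By (2.9), this interval has log-length at least

$$\frac k2\log N-2k\log4-\frac k8>\frac k2\log N-3k.$$

Multiplying $a$ by a positive constant moves it to the required location. □

The following lemma shows that no choice of coefficients reaches much further.

LEMMA 2.2. *For every $a\in\mathbb R^k$, the positive elements of $S^\pm(a)$ lie in at most $k$ intervals of total log-length at most $\frac k2\log(16k)$.*

PROOF. Assume $a\ne0$. Let $s_1$ be the least positive element, and let $s_{j+1}$ be the least element that is at least $2s_j$, for as long as one exists. Every positive element lies in some $[s_j,2s_j)$. Write $s_j=a'u_j$ with $u_j\in\{-1,0,1\}^k$, and let

$$\Gamma_j=\mathbb Z^k\cap\mathrm{span}(u_1,\ldots,u_j).$$

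Each basis of this span chosen from $u_1,\ldots,u_j$ generates a sublattice of $\Gamma_j$. Let $D_j$ be the largest index of such a sublattice. The index is the volume spanned by the basis divided by the covolume of $\Gamma_j$. That covolume is at least one, since its square is a positive integer. Hadamard's inequality gives $1\le D_j\le k^{k/2}$.

Suppose the span grows at step $j$, and let $\Lambda$ be a sublattice attaining $D_{j-1}$. Then $(\Lambda+\mathbb Zu_j)\cap\Gamma_{j-1}=\Lambda$. So $\Gamma_{j-1}/\Lambda$ embeds in $\Gamma_j/(\Lambda+\mathbb Zu_j)$, and $D_j\ge D_{j-1}$.

Suppose instead that the span is the same at steps $i\le j$. Expand $u_j=\sum_lc_lu_l$ in a basis attaining $D_i$. When $c_l\ne0$, exchanging $u_l$ for $u_j$ gives a basis of index $|c_l|D_i$. Thus $|c_l|\le D_j/D_i$, and

$$s_j\le\frac{D_j}{D_i}(s_1+\cdots+s_i)\le2s_i\frac{D_j}{D_i}.$$

The steps fall into at most $k$ maximal runs $i,\ldots,j$ of constant span. For each run take the interval $[s_i,2s_j]$, whose log-length is at most $\log4+\log(D_j/D_i)$. Since $D$ does not decrease between runs, the total is at most $k\log4+\frac k2\log k$. □

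We can now give the efficiency attainable with $k$ sets.

THEOREM 2.1. *If $\log h$ has a density, then for every $k$,*

$$\eta_k\le Q\Big(\frac k2\log k+4k\Big). \tag{2.10}$$

*If the density is unimodal, then also*

$$\eta_k\ge\Big(1-\frac1k\Big)Q\Big(\frac k2\log k-5k\Big). \tag{2.11}$$

PROOF. Inequality (2.10) follows from (2.3), (2.5) and Lemma 2.2, since $\log4+2<4$.

Inequality (2.11) is trivial unless $k>e^{10}$. In that case apply Lemma 2.1 with $M=9$ and $N=\lfloor k/9\rfloor\ge k/10$, and set the unused coefficients to zero. We obtain $\Delta_{S(a)}^2\le N^{-2}\le1/k$ on any prescribed interval of length

$$\frac{k-8}2\log\frac k{10}-3k\ge\frac k2\log k-5k.$$

Choose the most probable such interval and use (2.3). □

One might hope to do better with a nonlinear estimator, or by choosing the sets after seeing the data. A *$k$-query procedure* observes the sample, names $k$ sets one at a time, is told the share of each, and reports an estimate $\hat\mu$. Each choice may depend on the sample, on earlier answers and on independent randomization.

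Keep $\Omega$ and $h$ fixed. Let $\mathcal P_\epsilon$ consist of the laws $P$ on $\Omega$ with $E_Ph^2<\infty$ under which the distribution of $Z$ is at Lévy distance less than $\epsilon$ from its distribution under $\pi$. For sets fixed in advance, the lower bound below is an instance of the efficiency bound for moment restrictions (Chamberlain (1987)).

THEOREM 2.2. *With the infimum taken over all $k$-query procedures,*

$$V_{k+1}\le\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \inf_{\hat\mu}\sup_{P\in\mathcal P_\epsilon}nE_P\Big(\frac{\hat\mu}{E_Ph}-1\Big)^2\le V_k. \tag{2.12}$$

PROOF. Every $\Delta_S^2$ is bounded by $1$ and has Lipschitz constant at most $4$. Hence $E_P\Delta_S^2(Z)$ is weakly continuous in the law of $Z$, uniformly in $S$. The sets (2.4) then give the upper bound. Also, by (2.3),

$$v_\epsilon:=\inf_{P\in\mathcal P_\epsilon}V_{k+1}(P)\to V_{k+1}\qquad(\epsilon\to0).$$

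It suffices to bound the lower limit in (2.12) by $v_\epsilon$, and we may assume $v_\epsilon>0$.

The class $\mathcal P_\epsilon$ contains a law with finite support $\Omega_0$, for example a suitable empirical law. The laws with support $\Omega_0$ are smoothly parametrized by the vector $p$ of the shares of its points. Give $p$ the uniform prior on a small ball inside the simplex, all of whose laws belong to $\mathcal P_\epsilon$.

For a list $\mathcal A=(A_1,\ldots,A_k)$ of subsets of $\Omega_0$, let

$$\rho_n(\mathcal A)=\min_c\,nE\big[(c/\mu-1)^2\mid\theta_1,\ldots,\theta_n,\ p(A_1),\ldots,p(A_k)\big].$$

Consider the event that the sets named by a procedure have traces $\mathcal A$ on $\Omega_0$. This event is determined by the randomization and the conditioning variables above. On it, so is $\hat\mu$. Summing over the finitely many lists shows that the Bayes risk is at least $E\min_{\mathcal A}\rho_n(\mathcal A)$.

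Fix $\mathcal A$. Given its shares, $p$ is uniform on an affine slice of the ball, and almost surely lies in the relative interior. The slice is a regular parametric submodel of the multinomial family. By the Bernstein–von Mises theorem (van der Vaart (1998), Theorem 10.1) and the delta method, the posterior of $\sqrt n\log\mu$ is asymptotically normal after centering. Its limiting variance is the Cramér–Rao bound $\sigma^2$ for $\log\mu$ in the slice. Hence $\rho_n(\mathcal A)\ge\sigma^2-o_P(1)$.

To bound $\sigma^2$ at the true law $P$, let $wh$ be the projection of $1$ on the span of $h,h1_{A_1},\ldots,h1_{A_k}$ in $L^2(P)$. Then

$$E(wh)=E(w^2h^2)=\eta(w)=:\eta\le\eta_{k+1}(P)<1.$$

The function $g=wh-\eta$ has mean zero and variance $\eta(1-\eta)$. Moreover,

$$E(gh1_A)=(1-\eta)E(h1_A)\qquad\text{for }A=\Omega,A_1,\ldots,A_k.$$

So the path $(1+\tau g)P$ stays in the slice for small $\tau$, and along it $\log\mu$ has derivative $1-\eta$ at $\tau=0$. Therefore

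$$\sigma^2\ge\frac{(1-\eta)^2}{\eta(1-\eta)}=\frac1\eta-1\ge v_\epsilon.$$

There are finitely many lists, so $\min_{\mathcal A}\rho_n(\mathcal A)\ge v_\epsilon-o_P(1)$. Fatou's lemma finishes the proof. □

The shift from $k$ to $k+1$ in (2.12) reflects the fact that $p(\Omega)=1$ is known without a query.

## 3. Computing ratios of normalizing constants

Let $\pi_j=q_j/c_j$, $j=1,2$, be two densities that are positive on $\Omega$, with computable kernels $q_j$. Take $\pi=\pi_2$ and $h=q_1/q_2$. Then

$$\mu=r=c_1/c_2,\qquad p(A)=\pi_1(A).$$

Thus (2.1) estimates $r$ from a sample from $\pi_2$ and $k$ probabilities under $\pi_1$. We now ask how many probabilities are needed to make $V(w)\le v$. Throughout this section,

$$0<v\le1,\qquad B=\log(1+1/v),$$

so that $V(w)\le v$ is equivalent to $1-\eta(w)\le e^{-B}$.

Lemma 2.2 takes no account of the accuracy required. The next lemma shows that high accuracy shortens the range that can be covered.

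LEMMA 3.1. *Let $a\in\mathbb R^k$, let $b\ge3$ be an integer, and let $G=\{z:\Delta_{S^\pm(a)}(z)\le e^{-b}\}$. If $0<L\le|G|$, then*

$$\Big(1-\frac3b\Big)L\le\frac k2\log\Big(\frac{18L}b+2\Big). \tag{3.1}$$

PROOF. For integers $i$, put $g_i=|G\cap[i,i+1)|$. Only finitely many of these are positive. Some residue class modulo $b$ has $\sum g_i\ge L/b$. Let $I$ consist of the members of that class with $g_i>0$, and choose $0<\gamma_i\le g_i$ with $\sum_{i\in I}\gamma_i=L/b$.

For $i\in I$, let $S_i$ be a maximal subset of $S^\pm(a)\cap[e^i/2,3e^i]$ whose points are at least $4e^{i-b}$ apart. If $z\in G\cap[i,i+1)$, the signed sum nearest to $e^z$ lies in $[e^i/2,3e^i]$ and is within $3e^{i-b}$ of $e^z$. So $e^z$ is within $7e^{i-b}$ of $S_i$. These numbers $e^z$ fill a set of measure at least $g_ie^i$, whence

$$\#S_i\ge g_ie^b/14\ge\gamma_ie^{b-3}.$$

Let $\xi_i$, $i\in I$, be independent. Each is zero with probability $1-\gamma_i$, and otherwise is uniform on $S_i$. Their joint entropy is at least

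$$\sum_{i\in I}\gamma_i\log(\#S_i/\gamma_i)\ge(b-3)L/b. \tag{3.2}$$

Distinct values of $\xi_i$ differ by at least $4e^{i-b}$, while

$$0\le\sum_{j\in I,\,j<i}\xi_j\le\frac{3e^{i-b}}{1-e^{-b}}<4e^{i-b}.$$

Hence $\sum_i\xi_i$ determines every $\xi_i$.

Represent each signed sum $s$ by a fixed vector $u(s)\in\{-1,0,1\}^k$, with $u(0)=0$, and put $Y=\sum_iu(\xi_i)$. Since $a'Y=\sum_i\xi_i$, the entropy of $Y$ is at least (3.2). Each coordinate of $Y$ is integer-valued, with variance at most $\sum_i\gamma_i=L/b$.

An integer variable with variance $\sigma^2$ has entropy at most $\frac12\log(18\sigma^2+2)$. To see this, add an independent uniform variable on $[0,1]$ and compare with the normal law of variance $\sigma^2+1/12$. Summing over the $k$ coordinates gives (3.1). □

We first consider sets and coefficients that must be chosen without any knowledge of $\pi_2$. Suppose that the range of $\log h$ is a closed interval of length $R$. Let $K^*(R,v)$ be the least $k$ for which a single weight (2.1) has $V(w)\le v$ under every sampling law on $\Omega$, with $h$ held fixed.

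THEOREM 3.1. *There are absolute constants $C$ and $\lambda_0$ with the following property. If $R\ge3$, $0<v\le1$ and $\lambda:=R/\log(R/v)\ge\lambda_0$, then*

$$\frac{2R}{\log\lambda+C}\le K^*(R,v)\le\frac{2R}{\log\lambda-C}. \tag{3.3}$$

PROOF. Put $t=e^{-B/2}\le2^{-1/2}$. We claim that

$$K^*(R,v)=\min\{k:\ \Delta_{S(a)}\le t\text{ on }[0,R]\text{ for some }a\in\mathbb R^k\}. \tag{3.4}$$

The location of the interval is immaterial, since $a$ can be rescaled. Given such an $a$, the sets (2.4) yield $1-\eta(w)\le t^2$ under every law.

Conversely, suppose $1-\eta(w)\le t^2$ under every law. One-point and two-point laws show that $wh$ never vanishes and has constant sign, say positive. Give two of its values $y_1,y_2$ probabilities proportional to $y_2,y_1$. Then $1-\eta(w)=(y_1-y_2)^2/(y_1+y_2)^2$. It follows that $\sup wh/\inf wh\le(1+t)/(1-t)$. After dividing $w$ by the midrange of $wh$, we have $|1-wh|\le t$ everywhere. This proves (3.4).

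Write $\ell=\log(R/v)$, and note that $\max(B,\log\lambda)\le\ell\le B+\log R$. Below, $\lambda$ is large and all implied constants are absolute.

For the upper bound, take $M=\lceil8\ell/\log\lambda\rceil+1$. Then $R/M$ lies between $\frac1{10}\lambda\log\lambda$ and $\frac18\lambda\log\lambda$. Let $N$ be the least positive integer with

$$N\big(\tfrac12\log N-3\big)\ge R/M.$$

Then $\log N=\log\lambda+O(1)\ge\frac12\log\lambda$, so $N^{-(M-1)/8}\le e^{-\ell/2}\le t$. Lemma 2.1 and the minimality of $N$ give

$$K^*(R,v)\le MN\le\frac N{N-1}\cdot\frac{2R}{\log(N-1)-6}=\frac{2R}{\log\lambda+O(1)}.$$

For the lower bound, let $k=K^*(R,v)$. Suppose first that $B\le2\log R$. Then $\lambda$ is of order $R/\log R$, and the upper bound shows that $k=O(\lambda)$. Allowing relative error $t$ increases the log-length of an interval by $\log\{(1+t)/(1-t)\}<2$. So Lemma 2.2 gives

$$R\le\frac k2\log(16k)+2k\le\frac k2(\log\lambda+O(1)).$$

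Suppose next that $B>2\log R$. Then $b=\lfloor B/2\rfloor$ satisfies $b\ge\log\lambda-1$ and $b\ge\ell/4$. Lemma 3.1 with $L=R$ gives

$$R\le\frac k2\cdot\frac{\log(72\lambda+2)}{1-3/b}\le\frac k2(\log\lambda+O(1)).\qquad\square$$

In most applications $\log h$ is unbounded. For a log-concave density, the role of its range is taken by a highest density interval. Let $K(v)$ be the least $k$ with $V_k\le v$.

THEOREM 3.2. *Assume that $\log h$ has a log-concave density bounded by one. Let $0<v\le1$, and let $R$ be the length of the shortest interval that contains $\log h$ with probability $1/(1+v)$. Put*

$$\Psi=\frac B{\log4}+\frac{2R}{\log(2+R/B)}. \tag{3.5}$$

*Then $K(v)/\Psi$ lies between two positive absolute constants. Moreover, $K(v)/\Psi\to1$ as $R/B\to0$ and as $R/B\to\infty$, uniformly in $v$ and in the density.*

PROOF. We use the dilation inequality of Lovász and Simonovits (1993). For a variable $Z$ with a log-concave density, any $z_0$, any $x>0$ and any $c\ge1$, it states that

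$$P(|Z-z_0|>(2c-1)x)\le P(|Z-z_0|>x)^c.$$

Let $R(x)$ be the length of the shortest interval of probability $1-e^{-x}$. Then $R=R(B)$, and

$$R(cx)\le(2c-1)R(x),\qquad c\ge1. \tag{3.6}$$

Note that $B\ge\log2$ and $R\ge1/2$. Write $K=K(v)$.

By (2.6), $4^{-K-2}\le v\le2e^{-B}$. In the other direction, (3.6) provides an interval $[z_0,z_0+3R]$ whose complement has probability at most $e^{-2B}\le e^{-B}/2$. Take $t^2=e^{-B}/2$ and the binary coefficients $a_l=2^{l-1}te^{z_0}$. If $2^k>e^{3R}/t$, then $\Delta_{S(a)}\le t$ on this interval, and so $E\Delta_{S(a)}^2(Z)\le e^{-B}$. Hence

$$\frac B{\log4}-3\le K\le\frac B{\log4}+5R+2. \tag{3.7}$$

Since $K\ge1$, this bounds $K/\Psi$ above and below whenever $R/B$ is bounded. It also settles the limit $R/B\to0$, in which necessarily $B\to\infty$.

It remains to prove that $K\sim2R/\log(R/B)$ as $R/B\to\infty$. Fix $0<\alpha<1$. The $o(1)$ terms below depend only on $\alpha$ and $R/B$.

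By (3.6), some interval of length $(1+2\alpha)R$ has a complement of probability at most $e^{-(1+\alpha)B}\le2^{-\alpha}e^{-B}$. It is enough to have $\Delta_{S(a)}^2\le(1-2^{-\alpha})e^{-B}$ on this interval. By (3.3) and (3.4),

$$K\le\frac{2(1+2\alpha)R}{\log\{R/(B+\log R)\}-O_\alpha(1)}=(1+2\alpha+o(1))\frac{2R}{\log(R/B)}.$$

For the reverse inequality, suppose first that $B\le\log R$. By (2.10) and unimodality, $\frac K2\log K+4K\ge R$. Thus $K\ge(2-o(1))R/\log R$, and here $\log R\sim\log(R/B)$.

Suppose next that $B>\log R$, so that $b=\lfloor\alpha B/2\rfloor-1\to\infty$. Choose $a\in\mathbb R^K$ with $E\Delta_{S(a)}^2(Z)\le2e^{-B}$. Markov's inequality gives

$$P(\Delta_{S(a)}(Z)>e^{-b})\le2e^{2b-B}\le e^{-(1-\alpha)B}.$$

By unimodality and (3.6), the set $G$ in Lemma 3.1 therefore satisfies

$$|G|\ge R((1-\alpha)B)\ge\frac{1-\alpha}{1+\alpha}R=:L.$$

That lemma yields $K\ge(2-o(1))L/\log(R/B)$. Letting $\alpha\to0$ completes the proof. □

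Two remarks relate these results to estimated probabilities and to the combinatorial literature.

*Remark* 3.1. Suppose that each $\pi_1(A_l)$ is replaced by its frequency in one independent i.i.d. sample of size $m$ from $\pi_1$. The denominator in (2.1) is then the average of $w$ over that sample, so the result is a bridge sampling estimator (Meng and Wong (1996)). Put $H=h/(nr)+1/m$. By the delta method, its first-order relative variance is

$$\frac{E_1(w^2H)}{(E_1w)^2}-\frac1n-\frac1m=\frac1{\tilde\eta(w)E_1(1/H)}-\frac1n-\frac1m.$$

Here $E_1$ is expectation under $\pi_1$, and $\tilde\eta$ is the efficiency (2.2) for the function $H$ and the law proportional to $\pi_1/H$. The value $\tilde\eta=1$ corresponds to optimal bridge sampling. No choice of sets improves on that value, and Proposition 2.1, applied to $H$, describes how closely $k$ counts can approach it.

*Remark* 3.2. Consider sequences of positive subset sums of $k$ reals, each at least twice the last. By Lemma 2.2, such a sequence has at most $\frac k2\log_2k+3k$ terms.

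Conversely, take $M=1$ in (2.7). Every interval $[yT_i,(y+1)T_i)$ with integer $1\le y<\beta_i$ contains a subset sum. At each position use the digits $y=3\cdot2^j-2$, $j\ge0$, for which $2(y+1)\le\beta_i$. There are at least $\log_2\beta_i-3$ of them, and the resulting sums at least double at each step. By (2.9), the sequence has at least $\frac k2\log_2k-5k$ terms. This replaces the error term $O(k\log\log k)$ in Goemans *et al.* (2017) by $O(k)$.

Lemmas 2.2 and 3.1 hold for signed sums. So (3.3) also gives the number of weights needed to balance every mass in $[1,e^R]$ to relative error $e^{-B/2}$ on a two-pan scale. It is $o(R)$ as $\lambda\to\infty$, whereas Bachet's problem of balancing every integer mass up to $e^R$ exactly needs about $R/\log3$ weights.

## 4. Examples

**Example 1:** *Two normal densities*

Following Chen and Shao (2002), take $q_1(\theta)=\exp(-\theta^2/2)$ and $q_2(\theta)=\exp(-(\theta-\delta)^2/2)$. Under $\pi_2$, the variable $Z$ is $N(\delta^2/2,\delta^2)$, so Theorem 3.2 applies for $\delta\ge0.4$. Let $\Phi$ be the standard normal distribution function.

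First fix $v\le1$, and define $z_v$ by $2\Phi(z_v)-1=1/(1+v)$. Then $R=2z_v\delta$, and

$$K(v)\sim\frac{4z_v\delta}{\log\delta}\qquad(\delta\to\infty).$$

By Remark 2.1, a partition needs at least $z_v\delta$ cells, and nonnegative coefficients need at least $\frac23z_v\delta$ sets.

Next fix $\delta$ and let $v\to0$. Then $R=O(\sqrt B)$, so $K(v)\sim\log_4(1/v)$. By (2.6), a partition needs at least $0.62\,\delta/\sqrt v$ cells once $v<1/4$.

This second gain is already visible for moderate $k$. Take $a_l=2^l\gamma$ with $\gamma=\exp(\delta^2/2-y\delta)$. Every number in $[0,(2^{k+1}-1)\gamma]$ is within $\gamma$ of a subset sum. Integrating $\min(1,\gamma^2e^{-2Z})$ and adding the upper tail gives

$$1-\eta_k\le\Phi(-y)+e^{2\delta^2-2\delta y}\Phi(y-2\delta)+\Phi\big(y-\delta^{-1}\log(2^{k+1}-1)\big). \tag{4.1}$$

Table 1 evaluates (4.1) at $y=9$, $3.8$ and $2.5$ for $\delta=1$, $2$ and $3$, respectively. For $\delta=1$ and $2$, it shows that no partition into 20 cells comes close to 20 overlapping sets.

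Table 1. Values of and bounds on $V(w)$ for $k=20$.

| $\delta$ | Partition of Chen and Shao (2002) | Any partition, by (2.6) | Overlapping sets, by (4.1) |
|---|---|---|---|
| 1 | 0.103 | $\ge0.0013$ | $\le1.3\times10^{-7}$ |
| 2 | 0.073 | $\ge0.0052$ | $\le6.5\times10^{-4}$ |
| 3 | 0.069 | $\ge0.011$ | $\le0.021$ |

**Example 2:** *A small signed weight*

Take $M=2$ and $N=3$ in (2.7). The place values are $1,2,4,8,16,48$. The coefficients are $17,20,-16$ for $c=1$, and $50,56,-48$ for $c=2$. Their subset sums include

$$2,\ 3,\ 4,\ 6,\ 8,\ 12,\ 17,\ 25,\ 37,\ 54,\ 79,\ 110,\ 143.$$

Consecutive ratios are at most $3/2$, so every number in $[2/1.2,\,143/0.8]$ is approximated with relative error at most $1/5$. Thus, whenever $h$ lies in a known interval $[h_0,107h_0]$, six sets give an unbiased estimator with $V(w)\le1/24$ under every sampling law.

By the argument for (3.4), a partition with the same guarantee must keep $h$ within a factor $3/2$ on each cell. If $h$ fills the interval, this takes twelve cells.

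## 5. Discussion

Dropping the requirement of disjointness brings two separate gains. When high accuracy is the obstacle, sets built from the binary digits of $1/h$ turn a polynomial requirement into a logarithmic one. When the spread of $\log h$ is the obstacle, cancellation extends the range that can be handled from order $k$ to $\frac12k\log k$. In both cases the weight depends only on a target accuracy and an interval for $\log h$. No second moments within cells have to be estimated.

These results count shares and do not measure the cost of obtaining them. The probability of a set (2.4) may be as hard to compute as $r$ itself, as is also true of level sets. Signed coefficients can amplify errors in separately computed shares, although for frequencies from one sample the cancellation is exact (Remark 3.1). The gain from signs is asymptotic, and the constants in Theorem 2.1 have not been optimized.

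We have not found the exact constant in Theorem 3.2 when $R$ and $B$ are of the same order. Dependent samples are also outside our results, since their variance is not determined by the distribution of weight times $h$.
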